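# Majority Voting Under Partial Independence: An Analysis of Its Distance From the Best Combination Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Majority vote often performs as well as more elaborate combinations of classifiers, even when the classifiers are dependent. This paper determines how far that observation can be guaranteed. We assume only a lower bound, greater than $1/2$, on each of $n$ recognition rates, together with an arbitrary list of statements that one group of classifiers errs independently of another. Rules are compared by their worst-case probability of error or rejection. For every list, a majority vote with suitably repeated or eliminated votes is within a factor $O(\gamma^{-2}\ln n)$ of the best rule in the exponent of this probability, where $1/2+\gamma$ is the smallest of the rate bounds. Its worst-case probability also tends to zero whenever that of any rule does. Conversely, for each fixed $\gamma$ we construct lists on which a three-stage vote improves on every weighted majority by a factor of order at least $\gamma^{-1}\ln n/\ln\ln n$. For fixed competence, the largest loss of majority voting is therefore logarithmic in $n$, up to a factor $\ln\ln n$.**

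***Index Terms*—Classifier combination, dependent experts, limited independence, majority vote problem, minimax rule.**

## I. Introduction

Majority vote is the least demanding way of combining classifiers, or *experts*, and trained combinations often fail to improve on it. This observation motivated the analysis of Lam and Suen [12], and it has recently been made again for panels of language models [9]. Lam and Suen compared even and odd numbers of experts and derived conditions for adding, doubling, or eliminating votes. Most of those conditions require independence. They judged a general analysis of dependent experts to be infeasible, and they also left the analysis of other combination methods open.

The two extreme situations are understood. For independent experts and two equally likely classes, a weighted majority is optimal [16]. When nothing is known about the dependence, the experts may all be copies of one another, and no combination can guarantee an improvement. In practice one has partial knowledge: some experts use unrelated features, while others do not.

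Much is known about the majority itself in the intermediate situations. There are limits on its accuracy [10], jury theorems for correlated voters [11], [17], bounds under limited independence [2], and tail inequalities for dependency graphs [8], [18]. For normally distributed estimates, the worth of dependent sources can be expressed as an equivalent number of independent ones [4]. The closest comparison between different rules known to us is that of Häggström, Kalai, and Mossel [6]. They show that, among monotone antisymmetric rules, only weighted majorities are guaranteed to be reliable whenever the voters are competent and each has a small effect on the outcome. These works do not say how much is lost by using a majority in place of the best rule for the independence that is actually known.

We answer this question for all lists of independence statements at once, in the worst-case sense defined in Section II. The comparison does not require calculating the performance of either rule. In Section III, situations that defeat the various majority votes are merged into one situation that defeats every rule, and this bounds the loss by a logarithmic factor. In Section IV, we show that a factor of nearly the same size can occur.

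## II. The Voting Problem

Each of $n\ge2$ experts assigns a sample to one of two or more classes, or rejects it. Let $X_i=0$ if expert $i$ is correct, and $X_i=1$ otherwise. For a group $I$ of experts, write $X_I=(X_i)_{i\in I}$. We make two assumptions.

A1: $P\{X_i=1\}\le q_i=1-p_i$, where the numbers $1/2<p_i<1$ are given.

A2: A list $\mathcal H$ of pairs $(I,J)$ of disjoint groups is given, and $X_I$ is independent of $X_J$ for every pair in the list.

A vector $X$ satisfying A1 and A2 is called *admissible*, and so is a recognition problem that produces it. We put
$$p=\min_i p_i,\qquad q=1-p,\qquad \gamma=p-\tfrac12 .$$
No restriction is placed on $\mathcal H$. Some familiar cases are shown in Table I.

**TABLE I. Examples of Lists**

| Knowledge about the experts | Pairs in $\mathcal H$ |
|---|---|
| None | None |
| Mutually independent | All pairs of disjoint groups |
| Any $j$ are independent | All pairs with at most $j$ experts in total |
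| Dependency graph | All pairs with no edge between $I$ and $J$ |

A *rule* maps the $n$ decisions, possibly at random, to a class or a rejection. It *fails* when its output is not the true class. Counting errors and rejections together loses little, since any fixed positive costs for the two give an expected cost within constant factors of the failure probability.

In a *weighted vote*, expert $i$ casts $w_i\ge0$ ballots. A class is chosen if it receives more than half of all ballots, and otherwise the sample is rejected. Thus the vote fails exactly when
$$\sum_i w_iX_i\ge\tfrac12\sum_i w_i .$$
The rule depends only on the signs of the sums $\sum\pm w_i$, so real weights can be replaced by integers without changing it. Every weighted vote is therefore obtained by repeating the doubling and elimination of ballots considered in [12].

We judge a rule by its largest failure probability over all admissible problems. The best value is denoted by

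- $F_*$, when all rules are allowed;
- $F_w$, when only weighted votes are allowed;
- $F_e$, when the weights must be 0 or 1, so that experts can only be eliminated.

Clearly $0<F_*\le F_w\le F_e<1/2$. The admissible distributions form a compact set, so each weighted vote has a worst one.

For odd $N$, the majority of $N$ independent experts with rate $p$ fails with probability between $q^N$ and $(4pq)^{N/2}$. Hence $\ln(1/F)$ is, up to factors depending on $p$, an equivalent number of independent experts. We measure the *loss* of majority voting by
$$\rho=\frac{\ln F_*}{\ln F_w}\ge1 .$$

Every admissible $X$ gives a two-class problem. Choose the class uniformly and independently of $X$, and let expert $i$ name the other class when $X_i=1$. Each lower bound on $F_*$ below exhibits one such problem on which *every* rule performs badly. It therefore applies also to rules trained on unlimited data.

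## III. General Results on the Loss of Majority Vote

### A. A Logarithmic Bound

The first theorem uses only the following property of independence statements.

*Lemma 1:* Let $X^{(1)},\dots,X^{(L)}$ be independent vectors, each satisfying A2, and let $\omega_1,\dots,\omega_n$ be further independent random variables. If each $Y_i$ is a function of $X_i^{(1)},\dots,X_i^{(L)}$ and $\omega_i$, then $Y$ satisfies A2.

*Proof:* For $(I,J)\in\mathcal H$, the $2L$ vectors $X_I^{(l)}$, $X_J^{(l)}$ and the variables $\omega_i$ are mutually independent. The vectors $Y_I$ and $Y_J$ are functions of disjoint collections of them. ∎

The next lemma merges many bad situations into one. Its weights are chosen by the multiplicative method [5], as in the comparison of integral and fractional covers [13].

*Lemma 2:* Let $q<\tau\le1/2$ and $\delta>0$. Suppose that, for all weights $w_i\ge0$ with sum 1, there are an admissible $X$ and an event $A$ such that
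$$P(A)\ge\delta,\qquad \mathrm E\Big[\sum_i w_iX_i\,\Big|\,A\Big]\ge\tau .$$
Then $F_*\ge\delta^L/4$, where $L=\lceil 2\ln(2n)/(\tau-q)^2\rceil$.

*Proof:* Put $\eta=(\tau-q)/2$, $\theta=q+\eta$, and $\kappa=4\eta$. Then $2\eta^2L\ge\ln 2n$.

We choose independent pairs $(X^{(l)},A_l)$, $1\le l\le L$, one after another. At step $l$, apply the hypothesis with weights proportional to the numbers
$$u_i^{(l)}=\prod_{j<l}\mathrm E\big[e^{-\kappa X_i^{(j)}}\,\big|\,A_j\big].$$
Since $e^{-\kappa x}=1-(1-e^{-\kappa})x$ for $x\in\{0,1\}$,
$$\sum_i u_i^{(l+1)}\le(1-\tau+\tau e^{-\kappa})\sum_i u_i^{(l)}\le e^{-\kappa\tau+\kappa^2/8}\sum_i u_i^{(l)},$$
where the last step is Hoeffding's bound for a Bernoulli variable.

Let $K_i=\sum_l X_i^{(l)}$ and $A=\bigcap_l A_l$. The vectors $X^{(l)}$ remain independent given $A$. Markov's inequality therefore gives
$$P\{\min_i K_i<\theta L\mid A\}\le e^{\kappa\theta L}\sum_i u_i^{(L+1)}\le ne^{-2\eta^2L}\le\tfrac12 .$$
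Hence, with probability at least $\delta^L/2$, we have $K_i\ge\theta L$ for all $i$ simultaneously.

Without the conditioning, $K_i$ has mean at most $qL$ and variance at most $q_iL$. By Chebyshev's inequality,
$$P\{K_i\ge\theta L\}\le\frac{q_i}{\eta^2L}\le\frac{2q_i}{\ln 2n}\le2q_i .$$
Let $Y_i$ be a fresh fair coin when $K_i\ge\theta L$, and let $Y_i=0$ otherwise. Then $Y$ satisfies A1, and it satisfies A2 by Lemma 1.

In the two-class problem given by $Y$, all the experts toss coins with probability at least $\delta^L/2$. On that event their decisions are independent of the class, so any rule fails with conditional probability at least $1/2$. ∎

*Theorem 1:* For every list $\mathcal H$ and all rates as in A1, the following hold.

1) $F_*\ge F_w^{\,L+2}$, where $L=\lceil2\gamma^{-2}\ln2n\rceil$. That is, $\rho\le L+2$.

2) $F_*\ge F_e^{\,L_1L_2+2}$, where $L_1=\lceil2\gamma^{-1}\ln2n\rceil$ and $L_2=\lceil8\gamma^{-2}\ln2n\rceil$.

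*Proof:* For 1), given the weights, take a worst admissible $X$ and let $A$ be the event that the vote fails. Lemma 2 applies with $\tau=1/2$ and $\delta=F_w$. Finally, $1/4\ge F_w^2$.

For 2), put $\tau=1/2-\gamma/2$. Every nonempty group $S$ has an admissible $X$ and an event $A$, with $P(A)\ge F_e$, on which at least half of $S$ is not correct. The numbers $P\{X_i=1\mid A\}$ then average at least $1/2$ over $S$. Consequently a proportion at least $\gamma/2$ of them are at least $\tau$.

Start with the whole group, remove these experts, and repeat with an independent vector for the remaining group. Since $n(1-\gamma/2)^{L_1}<1$, no expert remains after $L_1$ rounds.

Now let each expert take its value from the round in which it was removed. The resulting vector is admissible by Lemma 1. The intersection of the events from all rounds has probability at least $F_e^{L_1}$, and given this intersection every expert is incorrect with probability at least $\tau$. Lemma 2 applies with $\delta=F_e^{L_1}$ and $\tau-q=\gamma/2$, and we again use $1/4\ge F_e^2$. ∎

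### B. A Bound Independent of the Number and Competence of Experts

Theorem 1 does not by itself show that $F_w$ tends to zero with $F_*$. This follows from a second comparison, which uses the geometry of Lovász's orthonormal representations [14]. Let $\Phi$ be the standard normal distribution function.

*Theorem 2:* For every list $\mathcal H$ and all rates as in A1,
$$F_*\ge\Phi\big(-2/\sqrt{F_w}\big).$$

*Proof:* Write $\gamma_i=p_i-1/2$. Let $\mathcal K$ be the set of positive semidefinite matrices $\Sigma$ such that $\Sigma_{ii}=p_iq_i$, and $\Sigma_{ij}=0$ whenever $i\in I$ and $j\in J$ for a listed pair $(I,J)$. Let $w$ range over the nonnegative vectors with $\sum w_i\gamma_i=1$. Both sets are compact and convex, and $w^T\Sigma w$ is convex in $w$ and linear in $\Sigma$. The minimax theorem gives
$$s^2:=\min_w\max_{\Sigma\in\mathcal K}w^T\Sigma w=\max_{\Sigma\in\mathcal K}\min_w w^T\Sigma w>0 .$$

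The covariance matrix of an admissible $X$ belongs to $\mathcal K$ after a nonnegative diagonal matrix is added. For the minimizing $w$, the sum $\sum w_iX_i$ thus has variance at most $s^2$. The vote can fail only if this sum exceeds its mean by at least 1. Hence $F_w\le s^2$.

Write the maximizing $\Sigma$ as the Gram matrix of vectors $a_1,\dots,a_n$. Then $s$ is the distance from the origin to the convex hull of the points $a_i/\gamma_i$. If $y$ is the nearest point of that hull, then $c=y/s^2$ satisfies $|c|=1/s$ and $\langle c,a_i\rangle\ge\gamma_i$ for all $i$.

Let the class be a fair sign $\sigma$, and let $g$ be an independent standard normal vector. Expert $i$ reports the sign of $\langle a_i,\sigma(g+2c)\rangle$. Orthogonality gives A2. The expert is correct with probability at least $\Phi(2x_i)$, where $x_i=\gamma_i/\sqrt{p_iq_i}$. Moreover,
$$\Phi(2x)\ge\frac12+\frac{x}{2\sqrt{1+x^2}}\qquad(x\ge0).$$
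Indeed, the difference of the two sides vanishes at $0$ and at infinity. Its derivative has the sign of $4(2\pi)^{-1/2}e^{-2x^2}(1+x^2)^{3/2}-1$, which decreases from a positive to a negative value. At $x=x_i$ the right side equals $p_i$, so A1 holds.

Even an observer of the whole vector $\sigma(g+2c)$ fails with probability at least $\Phi(-2|c|)$. Therefore $F_*\ge\Phi(-2/s)\ge\Phi(-2/\sqrt{F_w})$. ∎

We add three remarks.

1) Along any sequence of lists and rates, $F_*\to0$ if and only if $F_w\to0$. Whenever some rule can be guaranteed to reach Condorcet's limit, a weighted vote can be too. Suitable weights are found from the convex problem defining $s^2$, without training data.

2) Elimination alone does not have this property. Take independent experts with $p_i=1/2+1/(4\sqrt i)$. Since $\sum\gamma_i^2=\infty$, weights proportional to $\gamma_i$ give $F_w\to0$. In any group of $m$ experts with exactly these rates, the expected number of correct votes exceeds $m/2$ by at most $\sqrt m/2$, while its variance is at least $3m/16$. The Berry–Esseen theorem for large $m$, and the bound $4^{-m}$ for small $m$, keep $F_e$ away from zero. This is an instance of the criterion in [3].

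3) The results are unchanged if A1 and A2 are assumed separately for each true class. The upper bounds on failure probabilities then hold class by class, and our two-class examples satisfy these stronger assumptions.

## IV. Lists on Which Majority Vote Is Outperformed

It might be hoped that the factor in Theorem 1 is an artifact of the proof, since no such factor is needed for independent experts. We now show that it is largely unavoidable. In this section all $p_i$ equal $p$, and $r=p/q$ is the odds ratio.

*Theorem 3:* There is an absolute constant $K$ with the following property. Let $1/2<p<1$, and let $k\ge4$ be an even integer with $k\ge K\gamma r$. Then there are a list on $n$ experts, with $2^k\le n\le(k/\gamma)^{54k}$, and a number $0<\delta<1$ such that:

1) on one admissible two-class problem, every weighted vote gives the wrong class with probability at least $\delta$;

2) on every admissible problem, a certain three-stage vote fails with probability at most $\delta^{\,k/(1000\gamma)}$.

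In particular, $\rho\ge k/(1000\gamma)$.

The idea is to provide many possible causes of common failure. Each cause is rare, but it affects enough experts to overturn a weighted vote. A more elaborate rule can disregard the experts exposed to any moderate number of these causes. The main difficulty is to prove that this rule works for *all* admissible distributions, including those that are not built from such causes.

### A. The Experts and the List

Put
$$T=\Big\lfloor\frac{3pk}{4\gamma}\Big\rfloor,\qquad b=\Big\lfloor\frac{T-k}{2}\Big\rfloor .$$
Since $p/\gamma>2$ and $1/2<p<1$,
$$T\ge\frac{3k}{2},\qquad \frac1\gamma\le\frac{k}{4\gamma}\le T\le\frac k\gamma,\qquad \frac T6\le b+1\le\frac T2. \tag{4.1}$$
By the choice of $K$, we may assume that $T\ge r$ and that $T$ exceeds any required absolute constant.

Let $d=2T^3$ and $\varepsilon=T^{-3}$. Let $\mathbb F$ be a field with $D$ elements, where $T^{26}\le D<2T^{26}$. The points of $\Lambda=\mathbb F^2$ are called *labels*, and $h=D^2$ is their number. Note that $rh\le Th\le T^{54}$.

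A *curve* is the graph of a polynomial over $\mathbb F$ of degree less than $d$. There are $D^d$ curves, each has $D$ labels, and two distinct curves share fewer than $d$ labels. This is the set system used in [15]. A *window* is the union of a curve and at most $T$ further labels.

The numbers $1,\dots,T$ are called *directions*. Each set $Q$ of $k$ directions defines a *committee*, which has one expert $(Q,\phi)$ for each function $\phi:Q\to\Lambda$. Thus
$$2^k\le n=\binom Tk h^k\le T^{54k}\le(k/\gamma)^{54k}.$$

The list is defined as follows. Choose a committee $Q$ and a window $W_t$ for each $t\in Q$, and let
$$J=\{(Q',\phi'):\ \phi'(t)\in W_t\text{ for all }t\in Q\cap Q'\}. \tag{4.2}$$
Every expert $(Q,\phi)$ with $\phi(t)\notin W_t$ for all $t\in Q$ is declared to be independent of the group $J$. The list consists of all these statements.

### B. Performance of Weighted Votes

We first construct one cause of common failure.

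*Lemma 3:* There are 0–1 random variables $(\xi_a)_{a\in\Lambda}$, each with mean $q$, such that $\xi_a$ is independent of $\xi_W$ for every window $W$ not containing $a$, and
$$P\{\xi_a=1\text{ for all }a\}\ge T^{2-136d}.$$

*Proof:* Let $P_0$ be the distribution of independent variables with mean $q$. For $S\subseteq\Lambda$, put
$$\chi_S=\prod_{a\in S}\frac{\xi_a-q}{p},\qquad \psi_S=\prod_{a\in S}\frac{\xi_a-q}{q}.$$
Then $|\chi_S|\le1$ and $|\psi_S|\le r^{|S|}$. Also, $\int\chi_S\psi_{S'}\,dP_0$ equals 1 if $S=S'$, and 0 otherwise.

For a curve $U$, let $P_U$ be obtained from $P_0$ by setting $\xi_a=1$ on $U$. Let $P_1$ be the unit mass at the vector of all ones. Define the nonnegative measure
$$\nu=P_1+\sum_U\sum_Z\,(r^{T+1}-\psi_Z)\,P_U,$$
where $U$ runs over the curves and $Z$ over the subsets of $\Lambda\setminus U$ with $1\le|Z|\le T+1$. Its total mass $m$ is at most $2D^d(rh)^{T+1}$. The numbers $c_S=\int\chi_S\,d\nu$ satisf$|c_S|\le m$ and
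$$c_S=1+\sum_U\sum_Z\big(r^{T+1}\mathbf 1[S\subseteq U]-\mathbf 1[S\setminus U=Z]\big).$$

Call $S$ *critical* if $1\le|S\setminus U|\le T+1$ for some curve $U$. Suppose in addition that $|S|>2d$. Any other curve $U'$ contains at most $d+T$ points of $S$, so $|S\setminus U'|>T+1$. Only $U$ contributes to the sum above, and it contributes $-1$. Hence $c_S=0$.

It remains to correct the small sets. Put
$$\mu=\nu+\Big(m(rh)^{2d}-\sum_{1\le|S|\le2d}c_S\psi_S\Big)P_0 .$$
The sum has at most $h^{2d}$ terms, so the expression in parentheses is nonnegative. Now $\int\chi_S\,d\mu=0$ whenever $1\le|S|\le2d$, and also for every critical $S$. The total mass of $\mu$ is at most
$$2m(rh)^{2d}\le4T^{135d+54(T+1)}\le T^{136d-2},$$
and the vector of all ones has mass at least 1. Let $\xi$ have the normalized distribution $\mu$.

The sets $S=\{a\}$ show that $\mathrm E\xi_a=q$. If $W$ is a window, $a\notin W$, and $S\subseteq W$, then $S\cup\{a\}$ is critical. Thus $\mathrm E[(\xi_a-q)\chi_S]=0$. These $\chi_S$ span all functions of $\xi_W$, so $P\{\xi_a=1\mid\xi_W\}=q$. ∎

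*Proof of Theorem 3, part 1):* Choose a direction $t$ uniformly, independently of $\xi$. Put $X_{(Q,\phi)}=\xi_{\phi(t)}$ when $t\in Q$. Give all other experts fresh independent indicators with mean $q$.

Fix $t$, and consider a listed statement about $(Q,\phi)$ and $J$. If $t\notin Q$, this expert is independent of all the others. If $t\in Q$, then $X_J$ is determined by $\xi_{W_t}$ and the fresh indicators, while $\phi(t)\notin W_t$. In both cases,
$$P\{X_{(Q,\phi)}=1\mid X_J,t\}=q .$$
Averaging over $t$ shows that $X$ is admissible.

Condition on the event that all $\xi_a$ equal 1. Each expert is then wrong with probability $q+pk/T\ge1/2+\gamma/3$. For any weights with sum 1, the variable $\sum w_iX_i$ lies in $[0,1]$ and has at least this conditional mean. It therefore exceeds $1/2$ with conditional probability at least $2\gamma/3$. By Lemma 3 and (4.1), part 1) holds with
$$\delta=T^{-136d}. \qquad ∎$$

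### C. Performance of a Three-Stage Vote

The competing rule operates as follows.

1) Each committee takes an ordinary majority vote.

2) A set $B$ of at most $b$ directions *supports* a class if all committees disjoint from $B$ have chosen that class.

3) If some set supports a class, that class is the output. Otherwise the sample is rejected.

Since $T-2b\ge k$, any two such sets are disjoint from a common committee. Two different classes therefore cannot both be supported. This is the covering condition familiar from general adversary structures [7].

Fix an arbitrary admissible $X$, and let $S_Q$ be the proportion of committee $Q$ that is not correct. Put $\theta_j=1/2-2jk\varepsilon$. By (4.1),
$$\theta_j\ge\tfrac12-k/T^2\ge q+\tfrac34\gamma\qquad(0\le j\le b+1). \tag{4.3}$$
For $|B|\le b$, let $\Omega_B$ be the following event:

> For every $B'\supseteq B$ with $|B'|\le b$, some committee $Q'$ disjoint from $B'$ has $S_{Q'}\ge\theta_{|B|}$.

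For $|B|>b$, let $\Omega_B$ be the certain event. The rule can fail only on $\Omega_\emptyset$, so this is the event to be bounded.

A *line in direction $t$* consists of the $h$ experts of a committee $Q\ni t$ obtained by varying $\phi(t)$ and fixing the other labels. A curve $U$ *misleads* on this line if the average of $X$ over the members with $\phi(t)\in U$ differs by more than $\varepsilon$ from its average over the whole line. The next lemma is the usual moment bound for sampling with limited independence [1].

*Lemma 4:* For a fixed value of $X$ and a fixed line, a uniformly random curve misleads with probability at most $\beta=T^{-6d}$.

*Proof:* The values of a random polynomial at any $d$ distinct points are independent and uniform. The difference of the two averages is thus the mean of $D$ centered variables, bounded by 1, any $d$ of which are independent. In the expansion of its $d$th moment, a term vanishes if some index occurs exactly once. At most $D^{d/2}d^d$ terms remain. Since $d$ is even, the probability is at most $(d^2/(\varepsilon^2D))^{d/2}\le T^{-6d}$. ∎

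For the analysis only, choose curves $U_1,\dots,U_T$ uniformly, independently of each other and of $X$. Let $M$ be the set of directions $t$ such that $U_t$ misleads on some line in direction $t$. Given $X$, the events $\{t\in M\}$ are independent, and each has probability at most $n\beta\le1/(2T)$. Writing
$$\pi_B=P\big(\{M=B\}\cap\Omega_B\big),$$
we obtain
$$P(\Omega_\emptyset)\le2\pi_\emptyset,\qquad\text{and}\qquad \pi_B\le(n\beta)^{b+1}\ \text{ when }|B|>b. \tag{4.4}$$

The list is used in the following lemma. A committee that looks bad inside the windows must often be better outside them, and this forces one more curve to mislead.

*Lemma 5:* If $|B|\le b$, then
$$\pi_B\le\frac{2^Tn^b}{\gamma}\sum_{B''\supsetneq B}\pi_{B''}.$$

*Proof:* Let $j=|B|$. On $\{M=B\}\cap\Omega_B$, there is a committee $Q$ disjoint from $B$ with $S_Q\ge\theta_j$. For each $s\in B$, there is also a line $\ell_s$ in direction $s$ on which $U_s$ misleads. There are at most $2^Tn^b$ choices of $Q$ and the lines. We may therefore fix one choice such that the event $G_0$, on which all these properties hold, satisfies
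$$P(G_0)\ge\pi_B/(2^Tn^b).$$

Let $t\in Q$. Each line $\ell_s$ carries at most one label in direction $t$, because $s\ne t$. Add these labels to $U_t$ to form a window $W_t$, and let $J$ be the group (4.2). Then $J$ contains all the lines $\ell_s$.

For any committee $Q'$, let $\tilde S_{Q'}$ be the average of $X$ over its members with $\phi'(t)\in U_t$ for all $t\in Q\cap Q'$. These members also belong to $J$. Impose the restrictions one direction at a time. Before each step, the current set is a disjoint union of lines in the next direction, so a direction outside $M$ changes the average by at most $\varepsilon$. Hence
$$M\cap Q\cap Q'=\emptyset\quad\Longrightarrow\quad|\tilde S_{Q'}-S_{Q'}|\le k\varepsilon. \tag{4.5}$$

Let $G$ be the event that the following three conditions hold.

i) For every $s\in B$, the curve $U_s$ misleads on $\ell_s$.

ii) For every $B'\supseteq B$ with $|B'|\le b$, some committee $Q'$ disjoint from $B'$ has $\tilde S_{Q'}\ge\theta_j-k\varepsilon$.

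iii) $\tilde S_Q\ge\theta_j-k\varepsilon$.

On $G_0$ we have $M\cap Q=\emptyset$, so (4.5) gives $G_0\subseteq G$.

Once the curves are fixed, $G$ is determined by $X_J$. The proportion of experts in committee $Q$ with $\phi(t)\in W_t$ for some $t$ is at most $k(D+T)/h\le\gamma/4$. Each of the others is independent of $X_J$, by the list. Therefore
$$\mathrm E[S_Q\mathbf 1_G]\le(q+\gamma/4)P(G).$$
By (4.3) and Markov's inequality,
$$P\big(G\cap\{S_Q<\theta_{j+1}\}\big)\ge\Big(1-\frac{q+\gamma/4}{q+3\gamma/4}\Big)P(G)\ge\gamma P(G). \tag{4.6}$$

We show that, on the event in (4.6), $M\supsetneq B$ and $\Omega_M$ holds. Condition i) gives $B\subseteq M$. Condition iii) gives $\tilde S_Q-S_Q>k\varepsilon$, so $M$ meets $Q$ by (4.5). As $Q$ is disjoint from $B$, the inclusion is strict.

If $|M|>b$, then $\Omega_M$ holds by definition. Otherwise, let $B'\supseteq M$ with $|B'|\le b$, and take the committee $Q'$ supplied by ii). It is disjoint from $M$, so (4.5) yields
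$$S_{Q'}\ge\theta_j-2k\varepsilon=\theta_{j+1}\ge\theta_{|M|}.$$
Thus $\Omega_M$ holds in this case also.

The left side of (4.6) is consequently at most $\sum_{B''\supsetneq B}\pi_{B''}$, and the lemma follows. ∎

*Proof of Theorem 3, part 2):* The sum in Lemma 5 has at most $2^T$ terms. Starting from $B=\emptyset$, pass repeatedly to its largest term. After at most $b+1$ steps the set has more than $b$ elements. By (4.4),
$$P(\Omega_\emptyset)\le2\Big(\frac{4^Tn^{b+1}\beta}{\gamma}\Big)^{b+1}.$$
Since $k(b+1)\le T^2/2$, we have $4^Tn^{b+1}/\gamma\le4^TT^{27T^2+1}\le T^d$. Hence
$$P(\Omega_\emptyset)\le2T^{-5d(b+1)}\le T^{-4d(b+1)}\le T^{-2dT/3}=\delta^{\,T/204}.$$
Finally, $T/204\ge k/(1000\gamma)$ by (4.1). ∎

Theorems 1 and 3 lead to the following conclusions.

1) Fix $p$ and let $k\to\infty$. The bounds on $n$ in Theorem 3 eventually give $k\ge\ln n/(108\ln\ln n)$. There is thus an absolute constant $c>0$ such that, for infinitely many $n$,
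$$\frac{c\,\ln n}{\gamma\,\ln\ln n}\ \le\ \max_{\mathcal H}\rho\ \le\ \frac{2\ln2n}{\gamma^2}+3 .$$

2) Fix $k=4$ and let $\gamma\to0$. Then $\rho\ge1/(250\gamma)$ with $n\le(4/\gamma)^{216}$. For experts only slightly better than chance, the loss can be a positive power of $n$. The dependence on $\gamma$ in Theorem 1 therefore cannot be removed.

## V. Concluding Remarks

For experts of a fixed competence, the effectiveness of majority voting does not depend on full independence or on any special pattern of dependence. Under every list of independence statements, doubling and eliminating votes recovers the best guaranteed exponent up to a logarithmic factor. Elimination alone recovers it up to a squared logarithm. On the other hand, weighted majority can lose nearly the whole logarithmic factor, and the better rule in our example uses only majorities, unanimity, and rejection.

These comparisons concern worst cases. On a particular database, a trained rule may exploit relations that are absent from the list and gain much more. Theorem 1 does not give an efficient method for finding the best weights, and the example of Section IV is far too large for practical use. Statements that two groups are independent *given the decisions of a third* are not covered, since Lemma 1 need not hold for them.

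Two gaps remain between our bounds: a factor $\ln\ln n$, and the difference between $\gamma^{-1}$ and $\gamma^{-2}$. We also do not know whether the loss is unbounded, for fixed $p$, when the list must come from an undirected dependency graph.
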